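# Near-Feasible Stable Matchings in Changing Markets: Recourse and Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

A single arrival can force every pair of a stable matching to change. Small capacity modifications are a known way to make stable matchings exist, and we show that they also remove this fragility. We work in the Stable Fixtures model, with at most $n$ agents, arbitrary strict preferences and capacities $c_v\le n$. For $1/n\le\varepsilon\le1$, we give a deterministic polynomial-time algorithm that maintains, under arrivals and departures, a matching that is exactly stable once each capacity is raised by at most $\lceil\varepsilon c_v\rceil$. It changes $O(\varepsilon^{-1}\log^2 n)$ pairs per unit of arriving or departing capacity, amortised. For bounded capacities, this means one extra partner per agent and $O(\log^2 n)$ changes per update.

The latter bound is optimal for deterministic algorithms, even in Stable Marriage with any constant number of extra partners. Without extra capacity, or without amortisation, linearly many changes are needed. At the cost of another factor $1/\varepsilon$, the total modification exceeds its minimum by at most $\varepsilon$ times the total capacity. For Hospitals/Residents, we obtain $O(\varepsilon^{-2}\log^3n)$ amortised changes while modifying hospital capacities only. Finally, when every capacity may rise by $\lceil\varepsilon c_v\rceil$, a stable matching can be computed from scratch in $(\varepsilon^{-1}\log n)^{O(1)}$ deterministic parallel time or distributed rounds.

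## 1 Introduction

Clearinghouses that assign pupils to schools, doctors to hospitals or collaborators to one another usually insist on *stability*: no two agents should wish to leave their assignments for each other [12]. In the Stable Fixtures problem (SF) [17], agents have capacities and need not form two sides, and a stable matching may fail to exist.

One remedy is *near-feasibility* [20], which restores existence by adjusting capacities. Glitzner [13] determined what this remedy costs in SF with complete lists. Raising one capacity by one in each odd cycle of a generalised stable partition is optimal, both per agent and in total. The resulting matching also minimises the incentives to deviate in the original instance, which he measures by *blocking entries*.

These guarantees concern one fixed instance. In practice, agents join late, withdraw and revise their lists, and every revision of a published matching disrupts somebody. Exact stability is expensive in this respect, as one local change can overturn all pairs [11]. A minimum modification does not help, because on a bipartite instance it modifies nothing.

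We ask whether an allowance of one blocking entry per agent, which non-bipartite markets need anyway, can stop these cascades indefinitely. The difficulty is that spare places get used up, and winning them back may itself set off a cascade.

### 1.1 Contributions and Structure

The number of pairs that an algorithm adds or removes is its *recourse*. We amortise it over the total size of the updates, where the arrival or departure of $v$ has size $c_v$. For $1/n\le\varepsilon\le 1$, we prove the following.

1. If every capacity may rise by $\lceil\varepsilon c_v\rceil$, exact stability can be maintained deterministically with amortised recourse $O(\varepsilon^{-1}\log^2n)$. With recourse $O(\varepsilon^{-2}\log^2n)$, the total modification also stays within $\varepsilon\sum_v c_v$ of the optimum (Theorem 4.3).
2. For Hospitals/Residents, amortised recourse $O(\varepsilon^{-2}\log^3 n)$ is possible when only hospitals receive this allowance (Theorem 4.4).
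3. For unit capacities and any constant allowance, deterministic algorithms need amortised recourse $\Omega(\log^2n)$, and all algorithms need worst-case recourse $\Omega(n)$ (Theorems 5.2 and 5.3). The first bound is a reduction from a theorem on sorted arrays [6].
4. When every agent receives the allowance, a stable matching can be found deterministically in $(\varepsilon^{-1}\log n)^{O(1)}$ parallel time or distributed rounds (Corollary 6.2). For polylogarithmic capacities, one blocking entry per agent is thus achievable in NC.

Section 2 gives definitions and related work. Section 3 proves the structural fact behind our algorithms: an imbalance can be absorbed while the cutoffs of most agents stay fixed. Section 4 applies this at logarithmically many scales, and Section 5 contains the lower bounds. Section 6 shows how to absorb an imbalance in few rounds, and Section 7 concludes.

## 2 Background

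Throughout, $n\ge2$ is a known upper bound on the number of agents and on the capacities, and $\varepsilon\in[1/n,1]$ is a rational with $O(\log n)$ bits. We write $\|\cdot\|$ for the $\ell_1$-norm, $z^+=\max(z,0)$, and $c(S)=\sum_{v\in S}c_v$, and likewise for other vectors indexed by agents.

**Definition 2.1 (SF Instance).** An instance $I=(A,\succ,c)$ consists of a simple graph $(A,E)$ of acceptable pairs, a strict ranking $\succ_v$ of the $\Delta_v$ neighbours of each agent $v$, and positive integer capacities $c_v$.

**Definition 2.2 (Stable Matching).** For $M\subseteq E$, let $M(v)$ be the set of partners of $v$. A pair in $E\setminus M$ *blocks* $M$ if each of its agents has free capacity or prefers the other to one of its partners. We call $M$ *stable* if it respects all capacities and no pair blocks it.

**Definition 2.3 (Near-Feasibility).** Let $U_v=c_v+\lceil\varepsilon c_v\rceil$, so that $c_v<U_v\le 2c_v$. A set $M\subseteq E$ is an *$\varepsilon$-near-feasible stable matching* if it is stable in $(A,\succ,c')$ for some integer vector $c'$ with $c\le c'\le U$.

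We can always take $c'_v=\max(c_v,|M(v)|)$, so the total modification is
$$\operatorname{exc}(M)=\sum_v(|M(v)|-c_v)^+.$$
Such a matching has no blocking pair with respect to the original capacities. The blocking entries of $v$, in the sense of [13], are just its $(|M(v)|-c_v)^+$ worst partners. Hence $\operatorname{exc}(M)$ also counts blocking entries.

Let $\mu(I)$ be the least value of $\|c^*-c\|$ over all non-negative integer capacities $c^*$ that admit a stable matching. For complete lists, $\mu(I)$ is the number of odd cycles of length at least 3 in a generalised stable partition, and also the least possible number of blocking entries [13, Theorems 3.6 and 4.9]. Our proofs do not use these two facts.

**Definition 2.4 (Updates and Recourse).** An *update* is either the arrival or departure of an agent $v$, of *size* $c_v$, or the addition or removal of one acceptable pair, of size 1. New entries may be placed anywhere in the lists. An online algorithm starts with the empty instance and outputs $M_j$ after update $j$. It has *amortised recourse* $r$ if $\sum_j|M_j\triangle M_{j-1}|$ never exceeds $r$ times the total size of the updates so far.

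A change to an agent's list or capacity is a departure followed by an arrival.

### 2.1 Motivating Example

Place agents $a_1,\dots,a_{2k}$ of capacity 1 on a path, each preferring its left neighbour. The unique stable matching is $\{a_1a_2,a_3a_4,\dots\}$. If $a_0$ arrives on the left, it becomes $\{a_0a_1,a_2a_3,\dots\}$, and no pair survives. If $a_1$ may take a second partner, it suffices to add $a_0a_1$.

Repeated arrivals are harder. Suppose that all students rank the mentors in the same way, and all mentors rank the students in the same way. Stability then keeps the students sorted along the mentors. When many students of similar rank arrive, the nearby spare places run out, and a whole range of students must be spread out again. Our algorithm does the same for arbitrary preferences, where there is no line along which to spread.

### 2.2 Related Work

Nguyen and Vohra [20] introduced near-feasible stable matchings for markets with couples; see Wu, Xu and Biró [23] for recent bounds. Csáji [9] and Glitzner and Manlove [14] showed that changes of one unit suffice in SF, and Glitzner [13] established optimality. These results are static.

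Bredereck et al. [5] studied how to find a stable matching close to a given one after a change of preferences. Chen, Gao and Zhang [8] designed decentralised protocols that recover after changes of population. Low amortised recourse is known for matchings without preferences, with capacity violations [15] and without [4]. We know of no earlier sublinear bound for near-feasible stable matchings under arbitrary preferences.

Exact Stable Marriage is complete for comparator circuits [19] and needs $\Omega(n)$ distributed rounds [11]. The fast algorithms of Floréen et al. [11], Ostrovsky and Rosenbaum [21], and Chang and Chatterjee [7] bound the total number of blocking pairs. The latter two handle lists of any length and allow $\varepsilon|E|$ such pairs. Our relaxation concerns capacities instead, and its guarantee holds for every agent.

Several of our tools are borrowed. Cutoffs are a standard description of stable matchings [2], and Lemma 3.1 is a form of the non-expansiveness studied by Feder [10]. Dividing slack among logarithmically many scales goes back to the sorted arrays of Itai, Konheim and Rodeh [18]. Odd cycles are rounded as in [14]. Section 6 uses probabilistic bisection [16], the multiplicative weights analysis [1], and the folklore doubling procedure for fractional matchings. Exponential weights have also been used to locate fixed points of $\ell_1$-contractions [24].

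## 3 Cutoffs, Repairs and Roundings

### 3.1 Preliminary Results

A *cutoff* of $v$ is a real number $\tau_v\in[0,\Delta_v+2c_v]$. The *acceptance* by $v$ of its $r$-th ranked edge is $\min\{1,(\tau_v-r+1)^+\}$. At most one acceptance of $v$ is fractional. The *value* $x_e(\tau)$ of an edge is the smaller of its two acceptances. The *load* of $v$ is
$$d_v(\tau)=\sum_{e\ni v}x_e(\tau)+(\tau_v-\Delta_v)^+ .$$
The last term, the *idle load*, represents free capacity. Moving one cutoff by $\xi$ changes $d$ by at most $2\xi$ in norm.

**Lemma 3.1.** *Let $\tau,\sigma$ be cutoff vectors. Let $s\in[-1,1]^A$ satisfy $s_v=\operatorname{sgn}(\tau_v-\sigma_v)$ whenever $\tau_v\ne\sigma_v$. Then $(s_u+s_v)(x_e(\tau)-x_e(\sigma))\ge0$ for every edge $e=uv$, and*
$$\sum_v s_v\,(d_v(\tau)-d_v(\sigma))\ge0 .$$

*Proof.* If $x_e(\tau)>x_e(\sigma)$, some endpoint has a larger cutoff in $\tau$, so $s_u+s_v\ge0$. The opposite case is symmetric. The displayed sum consists of these edge terms and the idle-load terms, which are also non-negative. ∎

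**Lemma 3.2.** *$\mu(I)$ is the minimum of $\|d(\sigma)-c\|$ over integral cutoff vectors $\sigma$.*

*Proof.* For integral $\sigma$, the edges of value 1 are stable for the capacities $d(\sigma)$. Indeed, any other edge is rejected by an agent who has no idle load and prefers all its partners.

Conversely, let $M$ be stable for $c^*$. If $|M(v)|=c^*_v$, let $\sigma_v$ be the rank of the worst partner of $v$, or 0 if there is none. Otherwise let $\sigma_v=\Delta_v+(c_v-|M(v)|)^+$. By stability, exactly the edges of $M$ have value 1. In both cases $|d_v(\sigma)-c_v|\le|c_v^*-c_v|$. ∎

We next describe agents who are reluctant to move their cutoffs. Fix a box $Q=\prod_v[a_v,b_v]$ of cutoff vectors, an *anchor* $m\in Q$ and *tolerances* $h\ge0$. Let $\Phi_v(z)$ be the subdifferential of the convex function that equals $h_v|z-m_v|$ on $[a_v,b_v]$ and $+\infty$ elsewhere. It is the closed interval with
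$$\inf\Phi_v(z)=\begin{cases}-\infty& z=a_v\\-h_v&a_v<z\le m_v\\h_v&z>m_v,\end{cases}\qquad \sup\Phi_v(z)=\begin{cases}-h_v&z<m_v\\h_v&m_v\le z<b_v\\+\infty&z=b_v.\end{cases}$$
Note that $\sup\Phi_v(z)\le\inf\Phi_v(z')$ for $z<z'$. Given *targets* $t\in\mathbb R^A$, we call $\sigma\in Q$ *balanced* if $t_v-d_v(\sigma)\in\Phi_v(\sigma_v)$ for all $v$.

**Lemma 3.3.** *A balanced vector always exists.*

*Proof.* Map $\sigma$ to the vector whose coordinate $v$ minimises $h_v|z-m_v|+\frac12(z-\sigma_v-t_v+d_v(\sigma))^2$ over $z\in[a_v,b_v]$. This is a continuous self-map of $Q$, so it has a fixed point by Brouwer's theorem. The optimality conditions say that the fixed point is balanced. ∎

### 3.2 Repairing Cutoffs

A *state* is a pair $(\tau,t)$ of cutoffs and targets with $c\le t\le2c$. Its *error* is $\|d(\tau)-t\|$. The *full box* is the set of all cutoff vectors.

**Proposition 3.4.** *Let $(\tau,t)$ be a state with error $\mathcal E$. Let $\sigma$ be balanced for the full box, anchor $\tau$, tolerances $h$ and targets $t$. Then $|d_v(\sigma)-t_v|\le h_v$ for every $v$, and $h(\{v:\sigma_v\ne\tau_v\})\le\mathcal E$.*

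*Proof.* Let $g=t-d(\sigma)$. If $\sigma_v=0$ then $g_v=t_v>0$, and if $\sigma_v=\Delta_v+2c_v$ then $g_v\le0$. So $g_v\in\Phi_v(\sigma_v)$ gives $|g_v|\le h_v$ in all cases.

Let $s_v=\operatorname{sgn}(\sigma_v-\tau_v)$. If $s_v\neq0$, then $s_vg_v\ge h_v$. By Lemma 3.1,
$$\sum_vs_vg_v\le\sum_vs_v(t_v-d_v(\tau))\le\mathcal E. \qquad∎$$

**Definition 3.5 (Repair).** A *$\theta$-repair* of a state $(\tau,t)$ with error $\mathcal E$ is a pair $(\tau',t')$ such that

- (R1) $|t'_v-t_v|\le\theta c_v$ for every $v$;
- (R2) $\|d(\tau')-t'\|\le\mathcal E/8+1/(10n)$;
- (R3) $c(\{v:\tau'_v\ne\tau_v\})\le27\mathcal E/\theta$.

Proposition 3.4 with $h=\theta c$ shows that $(\sigma,d(\sigma))$ is a $\theta$-repair. This is all that our recourse bounds need. The definition leaves room for the fast algorithm of Section 6.

### 3.3 Rounding Cutoffs to Matchings

Call $\tau$ *clearing* if $c_v\le d_v(\tau)<(1+\varepsilon)c_v$ for all $v$. Fix such a vector, and write $x(v)=\sum_{e\ni v}x_e(\tau)$. Let $\ell_v=c_v$ if $v$ has no idle load, and $\ell_v=0$ otherwise. Then $\ell_v\le x(v)<U_v$.

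A set $M\subseteq E$ is *compatible* if it contains every edge of value 1 and no edge of value 0. It is a *rounding* if also $\ell_v\le|M(v)|\le U_v$ for all $v$.

**Lemma 3.6.** *Every rounding is an $\varepsilon$-near-feasible stable matching.*

*Proof.* Let $c'_v=\max(c_v,|M(v)|)$ and $e\notin M$. Some endpoint $v$ has acceptance below 1 on $e$. It has no idle load, so $|M(v)|=c'_v$. It has acceptance 0 on every edge worse than $e$, so all its edges in $M$ are better than $e$. ∎

Every edge of fractional value has an endpoint with fractional acceptance. We call this endpoint its *owner*, breaking ties by a fixed order on the agents. Each agent owns at most one edge. The fractional edges at $v$ that $v$ does not own are its *offers*.

For compatible $M$, let $p_v$ count the edges of $M$ at $v$ that $v$ does not own. Call $v$ *safe* if $\ell_v\le p_v\le U_v-1$. A safe agent satisfies its degree bounds whatever happens to the edge it owns.

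**Lemma 3.7.** *An unsafe agent $v$ can add or remove one offer so that $p_v$ moves one step towards $[\ell_v,U_v-1]$. This toggle preserves compatibility and changes no other $p_u$.*

*Proof.* With no offer selected, $p_v\le x(v)<U_v$. With all offers selected, $p_v>x(v)-1$, so $p_v\ge\ell_v$. Hence a suitable offer exists. Its other endpoint $u$ owns it, so it does not count towards $p_u$. ∎

Thus the agents can produce a rounding by choosing among their offers independently. A more careful rounding also controls the total modification.

**Lemma 3.8.** *A rounding $M$ with $\operatorname{exc}(M)\le\mu(I)+2\varepsilon c(A)$ can be found in polynomial time.*

*Proof.* Consider the polytope of vectors $y\in\mathbb R^E$ with $\lfloor x_e\rfloor\le y_e\le\lceil x_e\rceil$ and $\lfloor x(v)\rfloor\le y(v)\le\lceil x(v)\rceil$. The function $f(y)=\sum_v(y(v)-c_v)^+$ is affine on it. Take an extreme point $y$ with $f(y)\le f(x)\le\varepsilon c(A)$.

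Each component of the fractional edges of $y$ has at least as many agents with a tight degree constraint as it has edges. Each such agent meets at least two of these edges, so the component is a cycle of tight agents. By extremality the cycle is odd, with all values $1/2$. In particular, every $y(v)$ is an integer. Let $\omega$ be the number of these cycles.

Take an integral $\sigma$ with $\|d(\sigma)-c\|=\mu(I)$, let $x^*=x(\sigma)$, and put
$$s_v=\operatorname{sgn}\big(\min(\tau_v,\Delta_v)-\min(\sigma_v,\Delta_v)\big).$$
The difference $y_e-x^*_e$ is zero or has the sign of $x_e-x_e^*$. Capping cutoffs at $\Delta_v$ does not change values, so Lemma 3.1 gives $(s_u+s_v)(y_e-x^*_e)\ge0$ for each edge $e=uv$.

Every agent on one of the cycles owns one of its edges. Its cutoff is therefore fractional and below $\Delta_v$, so $s_v=\pm1$. As the cycle is odd, two consecutive agents have equal signs, and the term of their edge equals 1. Hence
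$$\omega\le\sum_vs_v(y(v)-x^*(v)).$$
If $s_v=1$, then $x^*(v)=d_v(\sigma)$. If $s_v=-1$, then $y(v)\ge c_v$ and $x^*(v)\le d_v(\sigma)$. Either way, the term of $v$ is at most $(y(v)-c_v)^++|d_v(\sigma)-c_v|$. So $\omega\le f(y)+\mu(I)$.

Finally, round each cycle alternately, so that only one chosen agent $v$ changes degree. Let that degree rise by one if $y(v)<U_v$, and fall by one otherwise. The result is a rounding with $\operatorname{exc}(M)\le f(y)+\omega$. ∎

## 4 Stability with Low Recourse

### 4.1 Maintaining Clearing Cutoffs

We first *transfer* a state across an update.

- An arriving agent receives cutoff 0 and a prescribed target in $[c_v,2c_v]$.
- If an entry is inserted at rank $r$ in the list of $u$, then $\tau_u$ increases by 1 if $\tau_u>r-1$, and stays unchanged otherwise.
- If an entry is deleted, $\tau_u$ decreases by its acceptance.

**Lemma 4.1.** *A transfer preserves the acceptances of surviving entries and the idle loads of surviving agents. It increases the error by at most twice the size of the update. Moreover, $\mu$ changes by at most twice this size.*

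*Proof.* The first claim follows from the rules. An arrival adds $t_v\le2c_v$ to the error, and a single pair adds at most 2. A departure lowers the other loads by at most $d_v$ in total, and removes the term $|d_v-t_v|\ge d_v-2c_v$.

Transfers preserve integrality, and every update can be undone by one of the same size. The last claim therefore follows from Lemma 3.2, with $t=c$. ∎

Set
$$J=\lceil\log_2(10n^3)\rceil,\qquad B_i=\frac{2^i}{10n},\qquad\theta=\frac{\varepsilon}{4J}.$$
We store a state $(\tau^i,t^i)$ for each level $i=0,\dots,J$, and a counter for each level below $J$.

**Algorithm 1** (processing an update).

1. Transfer all states, giving an arriving agent the target $(1+\varepsilon/2)c_v$. Add the size of the update to every counter.
2. Let $i<J$ be the highest level whose counter is at least $B_i$. It exists because $B_0<1$.
3. For $j=i,i-1,\dots,0$, replace state $j$ by a $\theta$-repair of state $j+1$, and reset counter $j$.

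Let $S$ be the set of agents whose level-0 cutoff is changed by step 3. Let $\rho$ be $c(S)$ plus the size of the update.

**Lemma 4.2.** *After every update, $\tau^0$ is clearing. The sum of $\rho$ over all updates is $O(\varepsilon^{-1}\log^2n)$ times their total size.*

*Proof.* State $J$ is always $(0,(1+\varepsilon/2)c)$, with error at most $2n^2\le2B_J$. By (R1), every stored target is within $J\theta c_v=\varepsilon c_v/4$ of $(1+\varepsilon/2)c_v$, so all stored pairs are states.

We claim that state $j$ has error at most $2B_j$ when it is recomputed. At that moment, state $j+1$ is the top state or has a counter below $B_{j+1}$. By induction and Lemma 4.1, its error is at most $4B_{j+1}=8B_j$. Now (R2) gives the bound $B_j+B_0\le2B_j$.

Level 0 is recomputed at every update. Its error is then at most $1/(5n)<\varepsilon/4$, so $\tau^0$ is clearing.

By (R3), the vectors $\tau^j$ and $\tau^{j+1}$ differ on agents of total capacity at most $216B_j/\theta$. This persists until level $j$ is next recomputed, because transfers keep equal cutoffs equal. Step 3 leaves level $i+1$ unchanged. Comparing both the old and the new $\tau^0$ with that level gives
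$$c(S)\le2\sum_{j\le i}216B_j/\theta\le864B_i/\theta .$$
Charge this to the updates, of total size at least $B_i$, recorded in counter $i$. Each unit of size is charged $O(1/\theta)$ at most once per level, and thus $O(J/\theta)$ in all. ∎

### 4.2 Compatibility of Low Recourse and Small Modifications

**Theorem 4.3.** *A deterministic online algorithm maintains an $\varepsilon$-near-feasible stable matching with amortised recourse $O(\varepsilon^{-1}\log^2n)$. A variant with amortised recourse $O(\varepsilon^{-2}\log^2n)$ also guarantees*
$$\operatorname{exc}(M)\le\mu(I)+\varepsilon c(A)$$
*for the current instance after every update. Both take polynomial time per update.*

*Proof.* We maintain a rounding $M$ of $\tau^0$, which suffices by Lemma 3.6. After Algorithm 1, we perform two steps.

- (A) Remove from $M$ all edges that have disappeared or have value 0, and add all edges of value 1.
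- (B) While some agent has $|M(v)|\notin[\ell_v,U_v]$, let it toggle an offer as in Lemma 3.7.

We use the potentials
$$\Psi=\sum_v\operatorname{dist}\big(p_v,[\ell_v,U_v-1]\big),\qquad Y=\sum_v\operatorname{dist}\big(|M(v)|,[\ell_v,c_v]\big).$$
For a rounding, $Y=\operatorname{exc}(M)$ and $\Psi\le|A|$.

An edge changes its value or owner only if it meets $S$ or is created or destroyed by the update. Each agent $v$ meets at most $2c_v$ edges of the old matching and at most $2c_v$ edges of value 1. Also, $\ell_v$ is unchanged outside $S$. Hence the update and step (A) together change $M$, $\Psi$ and $Y$ by $O(\rho)$.

Each toggle lowers $\Psi$ by one. So the total recourse is $O(\sum\rho)$, and Lemma 4.2 gives the first claim.

For the variant, let $P$ be the sum of $\rho$ since the last *reset*. Whenever $P>\varepsilon c(A)$ after an update, we reset $M$ to the rounding of Lemma 3.8. A reset changes $O(c(A))=O(P/\varepsilon)$ pairs and raises $\Psi$ by at most $c(A)$. The total recourse is now $O(\sum\rho/\varepsilon)$.

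A toggle in step (B) lowers the term of $v$ in $Y$ by one, and raises that of the other endpoint by at most one. So $Y$ has grown by $O(P)$ since the last reset. By Lemma 4.1, $\mu(I)$ and $c(A)$ have also changed by $O(P)$. As $P\le\varepsilon c(A)$ whenever we output $M$, we obtain $\operatorname{exc}(M)\le\mu(I)+O(\varepsilon)c(A)$. Dividing $\varepsilon$ by a constant, and multiplying the bound $n$ by the same constant, gives the stated inequality.

Section 6 computes repairs in polynomial time for cutoffs on a fixed grid, and transfers preserve that grid. ∎

If all capacities are at most $1/\varepsilon$, then $U_v=c_v+1$. No agent then ever has more than one blocking entry, which is the best possible guarantee for an unsolvable instance.

### 4.3 Modifying Only Hospital Capacities

In Hospitals/Residents, the graph is bipartite and residents have capacity 1. Here we would not want to give a resident two posts.

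**Theorem 4.4.** *For Hospitals/Residents, a deterministic polynomial-time online algorithm maintains an $\varepsilon$-near-feasible stable matching in which every resident has at most one partner, with amortised recourse $O(\varepsilon^{-2}\log^3n)$.*

*Proof.* Decrease $\varepsilon$ by a factor of at most 2 so that $q=1/\theta$ is an integer. We run Algorithm 1 with target 1 for every resident. As repairs, we use the error-free ones of Proposition 3.4, with $h_v=\theta c_v$ for hospitals and $h_v=0$ for residents.

Suppose that the anchors and targets are multiples of $\theta$, as they are at level $J$. Then deferred acceptance finds a balanced vector of multiples of $\theta$. Start with residents at cutoff 0 and hospitals at their largest cutoff, and repeat the following moves.

- A resident with load below 1 raises its cutoff by $\theta$.
- A hospital with $t_v-d_v<\inf\Phi_v(\sigma_v)$ lowers its cutoff by $\theta$.

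Residents always have load at most 1. Hospitals always satisfy $t_v-d_v\le\sup\Phi_v(\sigma_v)$, because all quantities are multiples of $\theta$ and $\sup\Phi_v(z-\theta)=\inf\Phi_v(z)$. So the process ends at a balanced vector after $O(qn^2)$ moves.

The proof of Lemma 4.2 now applies with $S$ restricted to hospitals, and every resident has load exactly 1 at level 0.

Call an edge *touched* if it meets $S$ or is created or destroyed. Call a resident *affected* if it arrives, departs, or has a touched edge of positive old or new value. A hospital has at most $2qc_v$ edges of positive value, so $O(q\rho)$ residents are affected.

For an unaffected resident, the untouched values and the idle load are the same non-decreasing functions of its cutoff before and after step 3. They sum to 1 both times, so none of them changes. Breaking ownership ties in favour of hospitals, the owners of its edges do not change either.

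After step (A), let every hospital toggle offers until it is safe. Then let each resident revise its own offers. It selects none if it has an edge of value 1 or its owned edge is in $M$. Otherwise it selects its best offer, if it has one.

A resident with no idle load and no edge of value 1 has at least two fractional edges, and hence an offer. The residents' choices leave hospitals safe. So $M$ is a rounding in which residents have at most one partner.

The update and step (A) change $M$, and the hospitals' part of $\Psi$, by $O(q\rho)$. A resident's choice changes only if it is affected or its owned edge is toggled. The total recourse is therefore $O(q\sum\rho)$. ∎

## 5 Lower Bounds

In Theorems 5.2 and 5.3, instances are bipartite with unit capacities and complete lists between the sides. For a constant $k\ge2$, a matching is *$k$-relaxed* if it is stable for some capacities in $\{1,\dots,k\}$.

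### 5.1 The Amortised Bound Is Optimal

**Theorem 5.1 (Bulánek, Koucký and Saks [6]).** *Fix $C>1$. Suppose that a deterministic algorithm receives $\nu$ distinct integers from a sufficiently large range, one at a time, and keeps them in sorted order in an array of $C\nu$ cells. Then it stores or moves items $\Omega(\nu\log^2\nu)$ times on some input.*

**Theorem 5.2.** *Every deterministic online algorithm that maintains a $k$-relaxed matching has amortised recourse $\Omega(\log^2n)$. This holds with arrivals only, and with a common ranking on each side.*

*Proof.* Let women $w_1,\dots,w_{k\nu}$ arrive first, followed by one man for each integer. Men prefer smaller indices, and women prefer smaller integers. Every man is matched, since otherwise he and an unmatched woman would block. Let $f(u)$ be the index of the best partner of man $u$.

If $u<u'$ and $f(u)>f(u')$, then $u$ and $w_{f(u')}$ block. So $f$ is non-decreasing, and it takes each value at most $k$ times. Give each woman $k$ consecutive cells, and store the men with $f(u)=j$ in sorted order at the start of the cells of $w_j$. This is a sorted array of size $k^2\nu$.

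A man whose value of $f$ is new or has changed lies in a changed pair, and he causes at most $2k$ moves. By Theorem 5.1, the $n=(k+1)\nu$ arrivals can force $\Omega(\nu\log^2\nu)$ changes. ∎

### 5.2 Amortisation Is Necessary

Sorted arrays can be maintained with $O(\log^2n)$ moves in the worst case [22]. General preferences behave differently.

**Theorem 5.3.** *There is a sequence of $O(n)$ arrivals and departures for which every sequence of $k$-relaxed matchings, even one chosen offline, changes $\Omega(n)$ pairs in some update.*

*Proof.* Take $\nu=\lfloor n/2\rfloor$ men and $\nu$ women, and let $p=\lfloor\nu/(2k)\rfloor$. Give each pair an independent uniform score in $[0,1]$. Men prefer low scores and women prefer high scores. For a large constant $C=C(k)$ and large $\nu$, we can fix distinct scores with the following property.

(∗) For all sets $X$ of men and $X'$ of women, each of size at least $p/(4k)$, every open subinterval of $[0,1]$ of length $C/\nu$ contains the scores of more than $k\nu$ pairs of $X\times X'$.

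Indeed, each such interval contains one of at most $\nu$ fixed intervals of length $C/(2\nu)$. For each of these, the count is binomial with mean $\Omega(C\nu/k^4)$. The Chernoff bound and a union bound over $4^\nu\nu$ choices give (∗).

Let $M$ be $k$-relaxed in a submarket with at least $p$ agents on each side. One side is entirely matched, so $p\le|M|\le k\nu$. Let $\mathrm{lo}(M)$ and $\mathrm{hi}(M)$ be the $\lceil|M|/4\rceil$-th smallest and largest scores in $M$.

Let $X$ be the men with a match of score at least $\mathrm{hi}(M)$, and $X'$ the women with a match of score at most $\mathrm{lo}(M)$. By stability, every pair of $X\times X'$ with a score strictly in between lies in $M$. So (∗) gives $\mathrm{hi}(M)-\mathrm{lo}(M)<C/\nu$.

Suppose that $\mathrm{hi}(M)<\mathrm{lo}(M')$ for two such matchings. Counting pairs on the two sides of the gap gives $|M\triangle M'|>(|M|+|M'|)/2\ge p$. Therefore
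$$|M\triangle M'|\le p\quad\Longrightarrow\quad|\mathrm{lo}(M)-\mathrm{lo}(M')|<C/\nu. \tag{1}$$

First let all women and $p$ men arrive. At least $\nu/2$ women are then unmatched, and taking them as $X'$ shows that $\mathrm{hi}(M)<C/\nu$. Next let the other men arrive, and then let all but $p$ women depart. This takes at most $2\nu$ updates, and by symmetry ends with $\mathrm{lo}(M)>1-C/\nu$.

Suppose that each update changes at most $r$ pairs, where $1\le r\le p$. Split these updates into $O(kr)$ blocks of at most $\lfloor p/r\rfloor$ updates each. By (1), $1-2C/\nu\le O(kr)\,C/\nu$, so $r=\Omega(\nu)$. ∎

### 5.3 The Allowance Must Grow with the Capacities

The next construction extends the path example of [11].

**Proposition 5.4.** *On bipartite instances, exact capacities require amortised recourse $\Omega(n)$. If all capacities equal $q$ and may rise by one, then on $n=q(q+1)$ agents the amortised recourse is $\Omega(q)$.*

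*Proof.* Take layers $V_0,\dots,V_r$, each with $q$ agents of capacity $q$. Consecutive layers are completely joined, and everyone prefers the previous layer to the next. Let capacities rise by at most $s$.

Every agent $v\in V_i$ with $i<r$ has at least $q$ partners. Otherwise it has a non-partner $u\in V_{i+1}$. This $u$ has free capacity or a partner in $V_{i+2}$, so $uv$ blocks.

Let $e_i$ count the matches between $V_i$ and $V_{i+1}$. Then $q^2\le e_{i-1}+e_i\le q^2+qs$ for $1\le i<r$, so $|e_{2j}-e_0|\le jqs$ for $2j<r$. We have $e_0=q^2$ when $V_0$ is present and $e_0=0$ when it is absent.

Switching between these two situations takes updates of total size $q^2$, and changes $e_{2j}$ by at least $q^2-2jqs$. Switch repeatedly, with $(q,s,r)=(1,0,n-1)$ for the first claim and $(s,r)=(1,q)$ for the second. ∎

With $q=1/\varepsilon$, this shows that the amortised recourse is $\Omega(1/\varepsilon)$ once $n\ge2/\varepsilon^2$.

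## 6 Parallel and Distributed Algorithms

In the CONGEST model, each agent knows its identifier, list and capacity, together with $n$ and $\varepsilon$. In each round, it sends $O(\log n)$ bits to each neighbour.

Let $N$ be a sufficiently large power of $n$, and call the multiples of $1/N$ the *grid*. We keep $\theta=\varepsilon/(4J)$.

**Theorem 6.1.** *Given a state with cutoffs on the grid, a $\theta$-repair with cutoffs on the grid can be computed deterministically in $O(\varepsilon^{-6}\log^{16}n)$ CONGEST rounds.*

**Corollary 6.2.** *For every SF instance, an $\varepsilon$-near-feasible stable matching can be computed deterministically in $O(\varepsilon^{-6}\log^{17}n)$ CONGEST rounds. On a PRAM, this takes $(\varepsilon^{-1}\log n)^{O(1)}$ time and $(n+|E|)(\varepsilon^{-1}\log n)^{O(1)}$ work.*

All agents will search for their cutoffs by simultaneous bisection. To obtain a guarantee for every agent, the mistakes of this search must be small compared with the current error, however large the market is. We achieve this by letting an agent move only after it has seen repeated evidence that it should.

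### 6.1 Refining a Box

Let $\zeta=2n/N$ and $L=\lceil\log_2(3nN+1)\rceil$, so that each agent has at most $2^L$ grid cutoffs.

Suppose that the box and anchor lie on the grid. Moving a balanced vector to a nearest grid vector can only enlarge the sets $\Phi_v$. Lemma 3.3 thus gives a grid vector $\sigma\in Q$ and a vector $g$ with
$$g_v\in\Phi_v(\sigma_v)\ \text{ for all }v,\qquad\|t-d(\sigma)-g\|\le\zeta. \tag{2}$$

The procedure Refine receives a grid box $Q$, a grid anchor $m$, targets $t\in\mathbb R^A$ and a number $\eta\in(0,1]$. It sets $w_v=c_v+|t_v|$ and $h_v=\eta w_v$, which defines $\Phi$. Its parameters are
$$\delta=\frac1{20000},\quad K=\frac{24}{\delta\eta},\quad\gamma=\frac{\delta\eta}{12K},\quad T_0=\lceil L/\gamma^2\rceil,\quad T=\lceil T_0/\gamma\rceil .$$

**Algorithm 2** (Refine). Each agent $v$ puts weight 1 on every grid point of $[a_v,b_v]$. For $j=1,\dots,T$:

1. Agent $v$ is *asleep* if it has so far received fewer than $T_0$ non-zero feedbacks. It then announces $z^j_v=m_v$. Otherwise it is *awake* and announces a weighted median $z_v^j$ of its grid points.
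2. Set $y_e=2^{-\lceil\log_2n\rceil}x_e(z^j)$, and write $D_v=\sum_{e\ni v}y_e+(z^j_v-\Delta_v)^+$. Call $v$ *congested* if $z^j_v>a_v$ and $D_v\ge Kw_v$. Repeat $\lceil\log_2n\rceil$ times: double $y_e$ on every edge with no congested endpoint.
3. Let $g^j_v$ be the point of $\Phi_v(z_v^j)$ nearest to $t_v-D_v$. The *feedback* is $F_v^j=D_v+g^j_v-t_v$.
4. For a grid point $\xi$, let $\pi^j_v(\xi)=|F_v^j|$ if $F^j_v\cdot(z^j_v-\xi)>0$, and $\pi^j_v(\xi)=-|F_v^j|$ otherwise. If $v$ was awake in step 1, it multiplies the weight of $\xi$ by $1+\gamma\pi_v^j(\xi)/(3Kw_v)$.

Let $\bar g$ be the average of the $g^j$. Agent $v$ *rises* if $g_v^j\ge h_v$ in more than a third of the iterations, and *falls* if $g_v^j\le-h_v$ in more than a third. Set $b'_v=b_v$ if $v$ rises and $b'_v=m_v$ otherwise. Set $a'_v=a_v$ if $v$ falls and $a_v'=m_v$ otherwise. Collapse any interval $[a'_v,b'_v]$ of length $1/N$ to $\{m_v\}$. Return the resulting box $Q'$ and $t'=t-\bar g$.

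After step 2, we have $y_e\le x_e(z^j)$, with equality unless an endpoint is congested. Also $D_v\le2Kw_v$ whenever $z_v^j>a_v$. Dropping indices, we obtain four facts.

- If $F>0$, then $g=\inf\Phi(z)$ and $z>a$. If $F<0$, then $g=\sup\Phi(z)$.
- If $F\ne0$, then $|g|=h$.
- We always have $-2w\le F\le3Kw$.
- A congested agent has $F\ge Kw/2$.

Write $\operatorname{avg}$ for the average over $j$. Let $G=\operatorname{avg}\|g^j\|$ and $S(\sigma)=\{v:\sigma_v\ne m_v\}$.

We call numbers $s_v^j\in[-1,1]$ *admissible for $\sigma$* if $s^j_v=\operatorname{sgn}(z^j_v-\sigma_v)$ when $z_v^j\ne\sigma_v$, and $s_v^j=-\operatorname{sgn}F_v^j$ when $z_v^j=\sigma_v$ and $F_v^j\ne0$. Then $s^j_vF^j_v=\pi^j_v(\sigma_v)$.

**Lemma 6.3.** *Let $\sigma\in Q$ be a grid vector, let $r=t-d(\sigma)$, and let $s$ be admissible for $\sigma$. Then*
$$\operatorname{avg}\sum_vs_v^j(g_v^j-r_v)\le\delta\big(G+\|r\|+h(S(\sigma))\big). \tag{3}$$
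*If moreover $g_v\in\Phi_v(\sigma_v)$ for all $v$, then*
$$\operatorname{avg}\|g^j-g\|\le\|r-g\|+\delta\big(G+\|r\|+\|g\|\big). \tag{4}$$

*Proof.* Let $k_v$ count the non-zero feedbacks of $v$. Then $\sum_vw_vk_v\le TG/\eta$.

We first bound the feedback terms. The total weight of $v$ never increases, because the points that gain weight lie strictly on one side of a median. Use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and note that $k_v\ge T_0$ if $v$ ever wakes. For every grid point $\xi$, we obtain
$$\sum_{j\text{ awake}}\pi_v^j(\xi)\le6\gamma Kw_vk_v, \tag{5}$$
since the left side is at most $(3Kw_v/\gamma)(L+\gamma^2k_v)$ and is zero if $v$ never wakes.

While $v$ is asleep, $\pi^j_v(m_v)\le0$. Hence
$$\sum_js^j_vF^j_v\le6\gamma Kw_vk_v+3Kw_vT_0\,[v\in S(\sigma)]. \tag{6}$$

We next bound congestion. Since $\pi_v^j(a_v)=F_v^j$, (5) shows that the awake feedbacks sum to at most $w_vk_v$. Negative feedbacks are at least $-2w_v$, so $v$ is awake and congested at most $6k_v/K$ times. Let $n_v$ count the iterations in which $v$ is congested and $z^j_v>\sigma_v$. Then
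$$n_v\le6k_v/K+T_0\,[v\in S(\sigma)]. \tag{7}$$

Now fix an iteration, and expand $\sum_vs_v(D_v-d_v(\sigma))$ as in Lemma 3.1. An edge term $(s_u+s_v)(y_e-x_e(\sigma))$ can be negative only if $y_e<x_e(z)$ and $s_u+s_v>0$. In that case some endpoint $v$ is congested. It has $F_v>0$ and $s_v>-1$, so $z_v>\sigma_v$. The term is at least $-2x_e(\sigma)$.

We have $g^j_v-r_v=F^j_v-(D_v-d_v(\sigma))$ and $d_v(\sigma)\le w_v+|r_v|$. Therefore
$$\sum_{j,v}s_v^j(g^j_v-r_v)\le\sum_{j,v}s^j_vF^j_v+2\sum_vn_v(w_v+|r_v|).$$
Insert (6) and (7), and divide by $T$. The result is at most
$$\frac{6\gamma K+12/K}{\eta}\,G+\frac{4K\gamma}{\eta}\,h(S(\sigma))+\Big(\frac{12}K+2\gamma\Big)\|r\|.$$
Each coefficient is at most $\delta$, which proves (3).

For (4), monotonicity of $\Phi_v$ and the first of the four facts let us choose admissible signs with $s_v^j(g_v^j-g_v)=|g^j_v-g_v|$. Now apply (3) and $h(S(\sigma))\le\|g\|$. ∎

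Call an agent *active* in a box if its interval is not a single point. Let $R(Q,t)$ be the minimum of $\|d(\sigma)-t\|$ over grid vectors $\sigma\in Q$.

**Lemma 6.4.** *Suppose that $\|d(\sigma)-t\|+h(S(\sigma))\le\Gamma$ for some grid vector $\sigma\in Q$. Let $A_1$ be the set of agents that rise or fall, and $A_2$ the set of those that do both. Then*
$$\|t'-t\|\le3\Gamma,\qquad h(A_1)\le9\Gamma,\qquad h(A_2)+R(Q',t')\le\Gamma/100+29\zeta .$$

*Proof.* Apply (4) with $g_v=h_v\operatorname{sgn}(\sigma_v-m_v)$. This gives $G\le2\Gamma+\delta(G+\Gamma)$, so $G\le3\Gamma$. The first two claims follow from $\|\bar g\|\le G$ and $h(A_1)\le3G$.

Next apply (4) to the pair from (2), and let $X=\operatorname{avg}\|g^j-g\|$. Since $\|g\|\le G+X$, we get $X\le\zeta+\delta(3G+2X+\zeta)$, and so $X\le4\delta G+2\zeta$. Each agent of $A_2$ contributes at least $2h_v/3$ to $X$. Hence
$$h(A_2)\le6\delta G+3\zeta,\qquad\operatorname{avg}\|g^j-\bar g\|\le2X\le8\delta G+4\zeta. \tag{8}$$

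Finally, take $\sigma',g'$ from (2) for the new box before collapsing, with zero tolerances and targets $t'$. Then $g'_v>0$ only if $\sigma'_v=b'_v$, and $g'_v<0$ only if $\sigma_v'=a_v'$. The vector $r=t-d(\sigma')$ is within $\zeta$ of $\bar g+g'$, and $S(\sigma')\subseteq A_1$.

Suppose that $g'_v>0$. We claim that $s_v^j=-1$ is admissible for $\sigma'$ in at least two thirds of the iterations.

- If $b'_v=b_v$, this holds in every iteration, because $z_v^j=b_v$ implies $F_v^j\ge0$.
- Otherwise $b'_v=m_v$ and $v$ does not rise, so $g^j_v<h_v$ in at least two thirds of the iterations. In those iterations $z_v^j\le m_v$, and equality implies $F_v^j\ge0$.

The case $g_v'<0$ is symmetric. So there are admissible signs with $\operatorname{avg}(-s_v^jg'_v)\ge|g'_v|/3$ for all $v$. By (3) and (8),
$$\|g'\|/3-8\delta G-5\zeta\le\delta(5G+\|g'\|+\zeta).$$
Thus $\|g'\|\le52\delta G+24\zeta$. The error in (2) and the collapsing each cost at most $\zeta$, so $R(Q',t')\le52\delta G+26\zeta$. Together with (8) and $G\le3\Gamma$, this gives the last claim. ∎

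### 6.2 From Refinements to Repairs

*Proof of Theorem 6.1.* Let $(\tau,t)$ have error $\mathcal E$, and note that $\mathcal E\le3n^2$. First call Refine on the full box, with anchor $\tau$, targets $t$ and parameter $\theta/3$. Let $(Q_1,t_1)$ be the result.

In this call, $D_v=0$ at the smallest cutoff and $D_v\ge t_v$ at the largest. So $|g^j_v|\le h_v\le\theta c_v$, and $t_1$ satisfies (R1).

Lemma 6.4 applies with $\sigma=\tau$ and $\Gamma=\mathcal E$. The agents active in $Q_1$ therefore have total $w$-weight at most $27\mathcal E/\theta$, and all others are fixed at $\tau_v$. Hence every vector in $Q_1$ satisfies (R3).

Now set $\eta=\theta/(6000L)$ and $H=\lceil4L\ln N\rceil$. For $k=1,\dots,H$, obtain $(Q_{k+1},t_{k+1})$ by refining $(Q_k,t_k)$, with each anchor at a grid point nearest to the middle of its interval.

Let $\lambda_v=\lceil\log_2(N(b_v-a_v))\rceil\in[1,L]$ for an active agent, and $\lambda_v=0$ otherwise. With all quantities taken at stage $k$, define
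$$\Gamma_k=R(Q_k,t_k)+\eta\sum_{v\text{ active}}w_v,\qquad P_k=R(Q_k,t_k)+\eta\sum_v\lambda_vw_v .$$
Then $P_k\le L\Gamma_k$, and Lemma 6.4 applies with $\Gamma=\Gamma_k$.

Every active agent outside $A_2$ lowers $\lambda_v$ by at least one, and no $\lambda_v$ increases. The vector $w$ changes by at most $3\Gamma_k$ in norm. Therefore
$$P_{k+1}\le P_k-\Gamma_k+\big(\Gamma_k/100+29\zeta\big)+3\eta L\Gamma_k\le P_k-\Gamma_k/2+29\zeta. \tag{9}$$
The first call at most doubled each $w_v$, so
$$P_1\le\mathcal E/100+29\zeta+54\eta L\mathcal E/\theta\le\mathcal E/50+29\zeta .$$

By (9), $P_{k+1}\le(1-1/(2L))P_k+29\zeta$. Hence $P_{H+1}\le59L\zeta$, which is less than $\eta$ for large $N$. An active agent would contribute at least $\eta$, so $Q_{H+1}$ is a single vector $\tau'$. Summing (9) gives
$$\|d(\tau')-t_1\|\le P_{H+1}+3\sum_{k=1}^H\Gamma_k\le6(P_1+29H\zeta)\le\frac{\mathcal E}8+\frac1{10n},$$
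again for large $N$. So $(\tau',t_1)$ is a $\theta$-repair.

There are $O(\log^2n)$ calls, each with $O(\eta^{-6}\log n)$ iterations, where $1/\eta=O(\varepsilon^{-1}\log^2n)$. An iteration takes $O(\log n)$ rounds, in which only acceptances and congestion bits are sent. ∎

*Proof of Corollary 6.2.* Apply $J$ successive repairs to $(0,(1+\varepsilon/2)c)$. As in Lemma 4.2, the final cutoffs are clearing. Select all edges of value 1, and let all agents simultaneously choose offers that make them safe. Lemmas 3.6 and 3.7 give the result.

Within one call of Refine, an agent's weights are constant on each of $O(T)$ intervals. Every stored number arises from a chain of at most $J$ repairs, and has $(\varepsilon^{-1}\log n)^{O(1)}$ bits. Sums and selections over incident edges take logarithmic parallel time, which gives the PRAM bound. The same observations give the running time in Theorem 4.3. ∎

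## 7 Conclusion and Future Directions

For bounded capacities, the allowance that guarantees the existence of a stable matching also makes it cheap to maintain and quick to compute. Table 1 summarises the case of unit capacities.

**Table 1.** Deterministic algorithms for unit capacities. The first row concerns bipartite instances.

| Extra partners per agent | Amortised recourse | Worst-case recourse | Distributed rounds |
|---|---|---|---|
| none | $\Theta(n)$ [P 5.4] | $\Theta(n)$ | $\Omega(n)$ [11] |
| one, or any constant | $\Theta(\log^2n)$ [T 4.3, T 5.2] | $\Theta(n)$ [T 5.3] | $\log^{O(1)}n$ [C 6.2] |

### 7.1 Limitations

Our algorithms may modify capacities even when the current instance is solvable, which Proposition 5.4 shows to be unavoidable. The recourse bound is tight only for constant $\varepsilon$ and deterministic algorithms. We assume truthful reports, and the exponents in Section 6 are far from practical.

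### 7.2 Future Research Directions

Against an oblivious adversary, randomisation reduces the amortised cost of sorted arrays to nearly $\log n$ [3]. It would be interesting to know whether the same holds for arbitrary preferences. It is also open whether the third logarithm in Theorem 4.4 is needed, and whether the lower bounds $\Omega(1/\varepsilon)$ and $\Omega(\log^2n)$ can be multiplied.

## References

1. S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
2. E. Azevedo and J. Leshno. A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 2016.
3. M. Bender, A. Conway, M. Farach-Colton, H. Komlós, M. Koucký, W. Kuszmaul and M. Saks. Nearly optimal list labeling. *FOCS*, 2024.
4. A. Bernstein, J. Holm and E. Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. *Journal of the ACM*, 2019.
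5. R. Bredereck, J. Chen, D. Knop, J. Luo and R. Niedermeier. Adapting stable matchings to evolving preferences. *AAAI*, 2020.
6. J. Bulánek, M. Koucký and M. Saks. Tight lower bounds for the online labeling problem. *SIAM Journal on Computing*, 2015.
7. Y.-J. Chang and K. Chatterjee. A few shared random bits suffice for constant-round almost stable matching. arXiv:2608.24102.
8. J. Chen, M. Gao and Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912.
9. G. Csáji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503.
10. T. Feder. A new fixed point approach for stable networks and stable marriages. *Journal of Computer and System Sciences*, 1992.
11. P. Floréen, P. Kaski, V. Polishchuk and J. Suomela. Almost stable matchings by truncating the Gale–Shapley algorithm. *Algorithmica*, 2010.
12. D. Gale and L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
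13. F. Glitzner. Near-feasible stable matchings: incentives and optimality. arXiv:2602.10851.
14. F. Glitzner and D. Manlove. Unsolvability and beyond in many-to-many non-bipartite stable matching. arXiv:2505.11456.
15. A. Gupta, A. Kumar and C. Stein. Maintaining assignments online: matching, scheduling, and flows. *SODA*, 2014.
16. M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 1963.
17. R. Irving and S. Scott. The stable fixtures problem: a many-to-many extension of stable roommates. *Discrete Applied Mathematics*, 2007.
18. A. Itai, A. Konheim and M. Rodeh. A sparse table implementation of priority queues. *ICALP*, 1981.
19. E. Mayr and A. Subramanian. The complexity of circuit value and network stability. *Journal of Computer and System Sciences*, 1992.
20. T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. *American Economic Review*, 2018.
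21. R. Ostrovsky and W. Rosenbaum. Fast distributed almost stable matchings. *PODC*, 2015.
22. D. Willard. A density control algorithm for doing insertions and deletions in a sequentially ordered file in a good worst-case time. *Information and Computation*, 1992.
23. Z. Wu, G. Xu and P. Biró. Capacity modification for matching with couples: an integer programming and computational study. arXiv:2610.32793.
24. Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939.
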